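# CONVERGENCE OF PROXIMAL ALGORITHMS FOR SHAPE OPTIMIZATION UNDER A WORST-CASE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the volume of an elastic structure under a worst-case constraint, with loads in a compact semialgebraic set of finite dimension. We prove a Łojasiewicz–Simon inequality for this nonsmooth problem. It assumes that the Hessian of the Lagrangian is a Fredholm operator, and it allows continua of worst loads, of multipliers and of stationary shapes. Two convergence theorems in infinite-dimensional shape spaces follow.

The first concerns the compliance, with no regularization of the problem. Consider a smooth stationary shape whose free boundary is closed and satisfies a qualification and an ellipticity condition. Near it, a small proximal step, posed over all measurable sets, is equivalent to a convex problem and has a unique solution, of class $C^{2,\alpha}$. A proximal sequence that has this shape as a $C^2$ cluster point converges to it.

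The second concerns polynomial functionals, including the sixth power of the $L^6$-norm of the von Mises stress when the state equation is $W^{1,6}$-regular. With a Sobolev regularization and a nonsmooth penalization of the constraint, a proximal-linear algorithm converges from every initial deformation to a single critical point.

Finally, on an explicit example, the null space iteration that uses one worst load and fixed gains cannot converge to the optimal shape with small nonsummable steps.

**Key words.** worst-case optimization, shape optimization, proximal algorithm, Łojasiewicz–Simon inequality, subdifferential

**MSC codes.** 49Q10, 49J52, 65K10, 74P05, 90C34

## 1. Introduction.

A structure that has been optimized against its worst load often has many worst loads, because material is moved until they are balanced. The worst-case functional is then nondifferentiable precisely at the solution. Caubet, Dambrine, Gargantini, and Maynadier [10] computed its Clarke subdifferential and tested a descent method that uses one worst load per iteration. They observed that convergence deteriorates when this load is not unique, and they proposed adapting the proximal algorithm to shapes as a direction for further work. We carry out this adaptation and prove convergence of the whole sequence of shapes.

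**Problem statement.** Let $\Omega\subset\mathbb R^d$, with $d=2$ or $3$, be a body clamped on $\Gamma_{\rm D}$. We write $e(u)$ for the symmetric gradient and $\sigma(u)=2\mu e(u)+\lambda(\operatorname{div}u)\mathbb I$, where $\mu>0$ and $\lambda\ge0$. The displacement $u_{\Omega,g}\in H^1_{\Gamma_{\rm D}}(\Omega)^d$ under a load $g$ solves

$$\int_\Omega\sigma(u_{\Omega,g}):e(v)\,dx=\langle g,v\rangle\qquad\text{for all }v\in H^1_{\Gamma_{\rm D}}(\Omega)^d. \tag{1.1}$$

The loads belong to a finite-dimensional space, identified with $\mathbb R^n$. The uncertainty set $\mathcal G\subset\mathbb R^n$ is nonempty, compact and semialgebraic. Finite sets, polytopes and ellipsoids are examples. Given $\tau>0$, the problem is

$$\text{minimize }\operatorname{Vol}(\Omega)\quad\text{under the constraint}\quad\max_{g\in\mathcal G}h(g,\Omega)\le\tau. \tag{1.2}$$

Here $h(g,\Omega)=\int_\Omega j(u_{\Omega,g},\nabla u_{\Omega,g})\,dx$ for a polynomial $j$. This covers the compliance and, for even $p$, the $p$th power of the $L^p$-norm of the von Mises stress.

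Since the state is linear in the load, $h$ is a polynomial in $g$. We write $h(g,\Omega)=M(\Omega)\cdot q(g)$, where $q(g)\in\mathbb R^m$ is a vector of monomials. The constraint becomes

$$M(\Omega)\in K:=\{z\in\mathbb R^m:\ z\cdot q(g)\le\tau\ \text{ for all }g\in\mathcal G\}. \tag{1.3}$$

The set $K$ is closed and convex, and it is semialgebraic by the Tarski–Seidenberg theorem. All the nonsmoothness of (1.2) is contained in this finite-dimensional set.

**State of the art.** The multiplicity of worst loads at an optimum was emphasized by Cherkaev and Cherkaev [14]. De Gournay, Allaire, and Jouve [19] handle it numerically, choosing the descent direction by semidefinite programming. For nonsmooth problems in Hilbert spaces, the bundle method of [22] gives information on cluster points.

Convergence of whole sequences in nonsmooth optimization usually rests on a Kurdyka–Łojasiewicz inequality [4, 5, 7, 8]. This inequality is available for subanalytic functions in finite dimension [6]. In infinite dimension, Simon [25] proved it for analytic elliptic functionals; see also [15]. There are extensions to smooth equality constraints [24] and to obstacle problems [16]. These do not cover (1.3) at a singular point of $\partial K$, which is where multiple worst loads occur.

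For smooth shape functionals, a $W^{1,\infty}$ steepest descent is shown in [18] to drive the shape derivative to zero. The results closest to ours concern the thresholding algorithm, in scalar problems where the unknown set is a source or a potential. Its convergence is proved in [13] through coercivity of the shape Hessian, and in [27] through a Łojasiewicz–Simon inequality for normal deformations. We know of no such theorem for a worst-case constraint. For a traction-free elastic boundary without regularization, we know of none even with a single load.

**Contribution and organization of the paper.** In section 2 we prove a Łojasiewicz–Simon inequality for functionals $J+\varphi\circ M$, where $J$ and $M$ are analytic, $\varphi$ is semialgebraic, and the Hessian of the Lagrangian is Fredholm (Theorem 2.2). It needs no uniqueness of the multiplier, no strict complementarity and no second-order sufficient condition.

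Section 3 treats (1.2) for the compliance, with neither a perimeter term nor a cone condition. Problems of this kind generally have no solution among measurable sets [2]. Nevertheless, small proximal steps are well posed and convex near a smooth stationary shape, and the algorithm converges once it clusters there (Theorem 3.2). The free boundary must stay away from the supports and the loads, and must satisfy conditions (N1)–(N2) below. This theorem does not assert that every sequence has a smooth cluster point.

Section 4 gives global convergence for polynomial functionals, under $W^{1,p}$-regularity of the state equation and at the price of a regularization with arbitrarily small weight (Theorem 4.1). Section 5 explains why one worst load per iteration is not enough for the null space method with fixed gains.

## 2. A Łojasiewicz–Simon inequality for the worst case.

### 2.1. The functional framework.

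Shape functionals are differentiable in a strong norm, while their Hessians control only a weak one [17]. We therefore use several spaces. Let $V\subset H$ be Hilbert spaces with a dense continuous embedding, so that $V\subset H\subset V'$. Let $X$ and $Z$ be Banach spaces with continuous embeddings $X\subset V$ and $X\subset Z\subset H$.

Let $U\subset X$ be open, and let $J:U\to\mathbb R$ and $M:U\to\mathbb R^m$ be analytic. We assume that $L_P=J+P\cdot M$ has an analytic gradient $E:U\times\mathbb R^m\to Z$, in the sense that

$$dL_P(x)\xi=(E(x,P),\xi)_H\qquad\text{for all }\xi\in X.$$

We set $A(x,P)=\partial_xE(x,P)\in\mathcal L(X,Z)$.

Let $\varphi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be semialgebraic, with a closed domain on which it is continuous. Its limiting subdifferential $\partial\varphi$ has a closed graph. In our applications $\varphi$ is convex and $\partial\varphi$ is the usual subdifferential. Put $f=J+\varphi\circ M$. If $f(x_*)<\infty$, the set of multipliers at $x_*$ is

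$$\mathcal P=\{P\in\partial\varphi(M(x_*)):\ E(x_*,P)=0\},$$

and $x_*$ is *critical* when $\mathcal P\neq\emptyset$. Our hypotheses are the following.

**(LS1)** $A(x,P)$ extends to a symmetric element of $\mathcal L(V,V')$ that depends continuously on $(x,P)\in U\times\mathbb R^m$.

**(LS2)** For every $P\in\mathcal P$, the operator $A(x_*,P)$ is Fredholm of index zero from $X$ to $Z$ and from $V$ to $V'$, with the same kernel.

We use the following finite-dimensional result [6, Theorem 3.1].

**THEOREM 2.1.** *Let $R:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be subanalytic, with a closed domain on which it is continuous, and let $0\in\partial R(y_*)$. There are $\vartheta\in(0,\frac12]$ and $C$ such that $|R(y)-R(y_*)|^{1-\vartheta}\le C|\zeta|$ for all $y$ near $y_*$ and all $\zeta\in\partial R(y)$.*

### 2.2. The main inequality.

Simon's reduction to finite dimension cannot be applied to $f$, which has no Hessian. We apply it to the Lagrangian instead, and keep the multiplier and the argument of $\varphi$ as independent variables. Lagrangians also serve as Łojasiewicz functions in the finite-dimensional analysis of [8].

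**THEOREM 2.2.** *Assume* (LS1) *and* (LS2). *For every $B>0$ there are $\vartheta\in(0,\frac12]$, $C$ and $\delta>0$ such that*

$$\big|J(x)+\varphi(z)+P\cdot(M(x)-z)-f(x_*)\big|^{1-\vartheta}\le C\big(\|E(x,P)\|_H+|M(x)-z|\big) \tag{2.1}$$

*whenever $\|x-x_*\|_X+|z-M(x_*)|<\delta$, $P\in\partial\varphi(z)$ and $|P|\le B$.*

*Proof.* Put $z_*=M(x_*)$. The quantity inside the absolute value tends to zero with $\delta$, so we may always decrease $\vartheta$. By compactness, it suffices to prove (2.1) for $P$ near a fixed $P_*$.

Suppose first that $P_*\notin\mathcal P$. Near $(x_*,P_*,z_*)$, either the relation $P\in\partial\varphi(z)$ never holds or $\|E(x,P)\|_H$ is bounded below. In both cases there is nothing to prove.

Now let $P_*\in\mathcal P$. Let $N$ be the kernel of $A_*=A(x_*,P_*)$, and let $\Pi$ be the $H$-orthogonal projection onto $N$. If $(A_*+\Pi)\xi=0$, pairing with $\Pi\xi$ gives $\Pi\xi=0$. Then $\xi\in N$, so $\xi=0$. By (LS2), $A_*+\Pi$ is thus an isomorphism from $X$ to $Z$ and from $V$ to $V'$.

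The analytic implicit function theorem gives an analytic map $y(a,P)\in X$, defined for $(a,P)\in N\times\mathbb R^m$ near $(a_*,P_*)=(\Pi x_*,P_*)$, such that

$$E(y(a,P),P)+\Pi y(a,P)=a,\qquad y(a_*,P_*)=x_*.$$

Set $\ell(a,P)=L_P(y(a,P))$ and

$$R(a,P,z)=\ell(a,P)-P\cdot z+\varphi(z).$$

We restrict $R$ to a small closed box centered at $(a_*,P_*,z_*)$ and give it the value $+\infty$ elsewhere. It is subanalytic and continuous on its closed domain, and $R(a_*,P_*,z_*)=f(x_*)$.

Take $(x,P,z)$ near $(x_*,P_*,z_*)$ with $P\in\partial\varphi(z)$. Put $r=\|E(x,P)\|_H$, $a=\Pi x$ and $y=y(a,P)$. Then

$$E(x,P)=\int_0^1\big(A(y+s(x-y),P)+\Pi\big)(x-y)\,ds.$$

By (LS1), the operator in the integral is close to $A_*+\Pi$ in $\mathcal L(V,V')$. Hence $\|x-y\|_V\le Cr$. We have $E(y,P)=\Pi(x-y)$, and the gradients of the components of $M$ are locally bounded in $H$. Together with Taylor's formula and (LS1), this gives

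$$\|E(y,P)\|_H+|M(x)-M(y)|\le Cr,\qquad|L_P(x)-\ell(a,P)|\le Cr^2. \tag{2.2}$$

By the chain rule, $\partial_a\ell=O(r)$ and $\partial_P\ell=M(y)+O(r)=M(x)+O(r)$. Since $P\in\partial\varphi(z)$, the vector

$$\zeta=(\partial_a\ell,\ \partial_P\ell-z,\ 0)$$

belongs to $\partial R(a,P,z)$, and $|\zeta|\le Cr+|M(x)-z|$. In particular $0\in\partial R(a_*,P_*,z_*)$. Theorem 2.1 yields

$$|R(a,P,z)-f(x_*)|^{1-\vartheta}\le C\big(r+|M(x)-z|\big).$$

By (2.2), replacing $\ell(a,P)$ by $L_P(x)$ changes the left-hand side by at most $Cr^{2(1-\vartheta)}\le Cr$. This proves (2.1). ∎

The passage from such an inequality to convergence is the argument of [4, 5]. We record it in the form we need.

**LEMMA 2.3.** *Let $0<\vartheta\le\frac12$ and $N\le\infty$. Suppose that $e_k,s_k\ge0$, $e_0\le1$, and*

$$e_k-e_{k+1}\ge c\,s_k^2,\qquad e_{k+1}^{1-\vartheta}\le C s_k\qquad(0\le k<N).$$

*Then $\sum_{k<N}s_k\le C'e_0^\vartheta$, where $C'$ depends only on $c$, $C$ and $\vartheta$. If $N=\infty$, then $e_k\to0$ and $\sum_{i\ge k}s_i=O(k^{-\gamma})$ for some $\gamma>0$.*

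*Proof.* Let $k+1<N$. If $e_{k+1}>0$, concavity gives

$$e_{k+1}^\vartheta-e_{k+2}^\vartheta\ge\vartheta e_{k+1}^{\vartheta-1}(e_{k+1}-e_{k+2})\ge\frac{\vartheta c}{C}\,\frac{s_{k+1}^2}{s_k}.$$

Therefore $2s_{k+1}\le s_k+\frac{C}{\vartheta c}(e_{k+1}^\vartheta-e_{k+2}^\vartheta)$. This also holds if $e_{k+1}=0$, since then $s_{k+1}=0$. We sum over $k$ and use $s_0\le(e_0/c)^{1/2}$.

For the rate, we may decrease $\vartheta$ so that $\vartheta<\frac12$. The inequality $e_k-e_{k+1}\ge c'e_{k+1}^{2-2\vartheta}$ gives $e_k=O(k^{-1/(1-2\vartheta)})$. It remains to apply the first assertion from the index $k$ on. ∎

## 3. A proximal approach without regularization.

In this section $h$ is the compliance. Thus $q(g)=g\otimes g$, and $M(\Omega)$ is the compliance matrix.

### 3.1. The algorithm and the convergence theorem.

Let $D$ be a bounded Lipschitz domain, and let $\Gamma_{\rm D}\subset\partial D$ have positive measure. The loads are continuous linear forms on $H^1_{\Gamma_{\rm D}}(D)^d$, supported in a fixed compact set $F\subset\overline D$. They may be surface or body forces. For a *density*, that is, a measurable function $\rho:D\to[0,1]$, we set

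$$\mathcal C(\rho,g)=\sup_{v\in H^1_{\Gamma_{\rm D}}(D)^d}\Big\{2\langle g,v\rangle-\int_D\rho\,\sigma(v):e(v)\,dx\Big\}. \tag{3.1}$$

This function of $\rho$ is convex, nonincreasing and weakly-$*$ lower semicontinuous. A density is *feasible* if $\mathcal C(\rho,g)\le\tau$ for all $g\in\mathcal G$. We identify sets with their characteristic functions.

A *regular shape* is a connected open set $\Omega\subset D$ with the following two properties. It contains all points of $D$ near $F\cup\overline{\Gamma_{\rm D}}$. Its free boundary $S=\partial\Omega\cap D$ is a nonempty compact $C^2$ hypersurface without boundary, with $\Omega$ on one side. For such a shape, (3.1) is the usual compliance. Two regular shapes are $C^2$-close when one free boundary is a $C^2$-small normal graph over the other.

Given a step $t>0$ and a feasible set $\Omega_k$, consider the problem

$$\min\Big\{\operatorname{Vol}(\Omega)+\frac1t\int_{\Omega\triangle\Omega_k}\operatorname{dist}(x,\partial\Omega_k\cap D)\,dx:\ \Omega\subset D\text{ measurable and feasible}\Big\}. \tag{3.2}$$

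The proximal term is that of Almgren, Taylor, and Wang [3]. A *proximal sequence* is a sequence of feasible sets of nonincreasing volume in which $\Omega_{k+1}$ solves (3.2) whenever a solution exists. Otherwise $\Omega_{k+1}$ is only required to be optimal up to an error that tends to zero with $k$. A set that agrees almost everywhere with a regular shape is replaced by that shape.

Let $d_k$ be the signed distance to the free boundary of $\Omega_k$, negative in $\Omega_k$. Up to a constant, the objective in (3.2) is $\int_\Omega(1+d_k/t)$. Its convex relaxation is the variable thickness problem (compare [11])

$$\min\Big\{\int_D\rho\,(1+d_k/t)\,dx:\ \rho\text{ is a feasible density}\Big\}. \tag{3.3}$$

For mean curvature flow, an exact convex reformulation of the proximal step follows from the coarea formula [12]. The compliance has no such formula, and exactness will come from the smallness of $t$.

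Let $\Omega$ be regular and feasible. A load $g\in\mathcal G$ is *active* if $\mathcal C(\Omega,g)=\tau$. The normal cone $N_K(M(\Omega))$ consists of the finite sums

$$P=\sum_i m_i\,g_i\otimes g_i,\qquad m_i\ge0,\quad g_i\text{ active}. \tag{3.4}$$

Write $W_g=\sigma(u_{\Omega,g}):e(u_{\Omega,g})$. Let $P\mapsto w_P$ be the linear map with $w_{g\otimes g}=W_g$. By Hadamard's formula, the derivative of $P\cdot M$ under an outward normal velocity $v_n$ is $-\int_Sw_Pv_n$.

**DEFINITION 3.1.** *A regular feasible shape is* stationary *if some $P\in N_K(M(\Omega))$ satisfies $w_P=1$ on $S$. Such a $P$ is a* multiplier. *A regular feasible shape is* nondegenerate *if the following conditions hold.*

**(N1)** *For each active load $g$, the function $W_g$ does not vanish identically on $S$.*

**(N2)** *For each multiplier* (3.4), *each $x\in S$ and each tangent vector $\eta\ne0$ at $x$, we have $\sum_im_i|\sigma(u_{\Omega,g_i})(x)\eta|^2>0$.*

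Condition (N1) is the Mangasarian–Fromovitz qualification for a uniform thickening of the shape. Condition (N2) is automatic when $d=2$: the stresses annihilate the normal, and $w_P=1$ prevents them from all vanishing. Neither condition restricts the number of active loads or the kernel of the shape Hessian.

Fix $\alpha\in(0,1)$.

**THEOREM 3.2.** *Let $\Omega_*$ be a nondegenerate regular feasible shape with a $C^\infty$ free boundary. There is $t_0>0$ such that the following holds for each $t\in(0,t_0)$.*

(i) *Suppose that $\Omega_*$ is stationary. If $\Omega_k$ is sufficiently $C^2$-close to $\Omega_*$, then* (3.2) *and* (3.3) *have the same unique solution. It is a regular shape with a $C^{2,\alpha}$ free boundary.*

(ii) *If a subsequence of a proximal sequence converges to $\Omega_*$ in $C^2$, then $\Omega_*$ is stationary and the whole sequence converges to $\Omega_*$.*

(iii) *Suppose that $\Omega_*$ minimizes the volume among its small feasible $C^{2,\alpha}$ perturbations. Then every proximal sequence that starts sufficiently $C^2$-close to $\Omega_*$ stays close to it and converges to a stationary shape of the same volume. If the minimum is strict, the limit is $\Omega_*$.*

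*In* (ii) *and* (iii) *the convergence holds in $C^2$, at the rate $O(k^{-\gamma})$ for some $\gamma>0$.*

### 3.2. The shape Hessian.

Let $\Sigma$ be the free boundary of $\Omega_*$, with outward normal $\nu$, signed distance $d_*$ and nearest point projection $\pi$. Choose $r_0>0$ such that $\{|d_*|<2r_0\}$ is a tubular neighborhood of $\Sigma$ in $D\setminus F$, and put $T=\{|d_*|<r_0\}$. Fix $\chi\in C_c^\infty(-r_0,r_0)$ equal to $1$ near $0$. For a small function $\psi$ on $\Sigma$, set

$$\Phi_\psi=\mathrm{id}+\chi(d_*)\,(\psi\nu)\circ\pi,\qquad\Omega_\psi=\Phi_\psi(\Omega_*),\qquad S_\psi=\Phi_\psi(\Sigma).$$

We use the framework of section 2 with

$$X=C^{2,\alpha}(\Sigma),\quad Z=C^{1,\alpha}(\Sigma),\quad V=H^{1/2}(\Sigma),\quad H=L^2(\Sigma).$$

We take $J(\psi)=\operatorname{Vol}(\Omega_\psi)$ and $M(\psi)=M(\Omega_\psi)$, and $\varphi$ is $0$ on $K$ and $+\infty$ elsewhere. Let $\widehat w(\psi,P)=w_P\circ\Phi_\psi|_\Sigma$, where $w_P$ is computed on $\Omega_\psi$.

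The set $\mathcal P$ of multipliers of $\Omega_*$ is compact. Indeed, (N1) gives $\int_\Sigma W_g\ge c>0$ on the compact set of active loads, so a multiplier satisfies $\sum_im_i\le|\Sigma|/c$. Until the end of subsection 3.3 we assume that $\mathcal P\neq\emptyset$.

**LEMMA 3.3.** *On a neighborhood of $0$ in $X$, the following properties hold.*

(a) *The maps $J$, $M$ and $\widehat w$ are analytic, the last one with values in $Z$. The gradient is $E(\psi,P)=(1-\widehat w(\psi,P))\,\mathsf j(\cdot,\psi)$, where $\mathsf j(x,s)$ is the Jacobian of $(x,s)\mapsto x+s\nu(x)$.*

(b) *The states extend, linearly in $g$, to elements of $H^1_{\Gamma_{\rm D}}(D)^d$ that vanish outside $\Omega_*\cup T$. For some $\Lambda>0$, the extended functions satisfy $|\nabla w_P|\le\Lambda$ on $T$ whenever $\operatorname{dist}(P,\mathcal P)\le1$.*

(c) *Conditions* (LS1) *and* (LS2) *hold. For $P\in\mathcal P$ and $t<1/\Lambda$, the operator $A(0,P)+1/t$ is an isomorphism from $X$ to $Z$.*

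*Proof.* The transported state $\tilde u=u_{\Omega_\psi,g}\circ\Phi_\psi$ solves a system on $\Omega_*$ with the same load. Its coefficient tensor $\mathbb A_\psi$ is rational in $\nabla\Phi_\psi$, hence analytic in $\psi$ with values in $C^{1,\alpha}$. It equals Hooke's tensor $\mathbb A_0$ outside a fixed compact subset of $T$. Thus

$$\tilde u=u_{\Omega_*,g}+\mathcal R\big[(\mathbb A_0-\mathbb A_\psi)\nabla\tilde u\big],$$

where $\mathcal RQ$ is the displacement of $\Omega_*$ under the load $v\mapsto\int_{\Omega_*}Q:\nabla v$. By the Schauder estimates for the traction problem [1], $\mathcal R$ maps $C^{1,\alpha}$ fields with this support boundedly into $H^1(\Omega_*)\cap C^{2,\alpha}(\overline{T\cap\Omega_*})$. A Neumann series shows that $\tilde u$ is analytic in $\psi$ with values in that space. With Hadamard's formula, this proves (a).

For (b), extend $\tilde u$ across $\Sigma$ by a fixed bounded extension operator, cut it off in the outer half of $T$, and compose with $\Phi_\psi^{-1}$.

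For (c), let $a_\psi$ be the elastic bilinear form on $\Omega_\psi$. Differentiating (1.1) in a direction $\xi\in X$ shows that the shape derivative $u_g'(\xi)$ satisfies

$$a_\psi(u_g'(\xi),v)=-\int_\Sigma\xi\,\mathsf j(\cdot,\psi)\,\big(\sigma(u_{\Omega_\psi,g}):\nabla v\big)\circ\Phi_\psi \tag{3.5}$$

for test fields $v$ that are $C^1$ up to $S_\psi$. Write $P=\sum_im_ig_i\otimes g_i$ with real weights. Differentiating $E$ and using (3.5) gives

$$(A(\psi,P)\xi,\zeta)_H=\int_\Sigma\xi\zeta\;\partial_s\big[(1-w_P)\mathsf j\big]\Big|_{s=\psi}+2\sum_im_i\,a_\psi\big(u'_{g_i}(\xi),u'_{g_i}(\zeta)\big). \tag{3.6}$$

Since $S_\psi$ is traction-free, only tangential derivatives of $v$ occur in (3.5). Its right-hand side therefore has the form $-\int_\Sigma\xi\,Q_\psi:\nabla_\Sigma(v\circ\Phi_\psi)$, where $Q_\psi\in C^{1,\alpha}(\Sigma)$ depends continuously on $\psi$. Multiplication by $Q_\psi$ is bounded on $H^{1/2}$, and $\nabla_\Sigma$ maps $H^{1/2}$ to $H^{-1/2}$. Hence $\xi\mapsto u_g'(\xi)\circ\Phi_\psi$ belongs to $\mathcal L(V,H^1(\Omega_*)^d)$ and depends continuously on $\psi$. By (3.6), condition (LS1) holds.

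Now take $\psi=0$ and $P\in\mathcal P$, written as in (3.4). Formula (3.6) reads

$$A(0,P)=-\partial_\nu w_P+2\sum_im_i\,B_i^*\mathcal NB_i,\qquad B_i\xi=\operatorname{div}_\Sigma\big(\xi\,\sigma(u_{\Omega_*,g_i})\big), \tag{3.7}$$

where $\mathcal N$ maps a traction on $\Sigma$ to the trace of the resulting displacement.

The operator $\mathcal N$ is a classical pseudodifferential operator of order $-1$, and the rest of $\partial\Omega_*$ contributes only a smoothing term. Its principal symbol $\mathsf n(x,\eta)$ is Hermitian positive definite, because $\mathcal N^{-1}$ is coercive on $H^{1/2}$ by Korn's inequality. So $A(0,P)$ is formally self-adjoint of order one, with principal symbol

$$2\sum_im_i\,\mathsf n(x,\eta)\,\sigma(u_{\Omega_*,g_i})\eta\cdot\sigma(u_{\Omega_*,g_i})\eta.$$

This symbol is positive by (N2). Elliptic theory on the closed manifold $\Sigma$, in Sobolev and Hölder spaces [26], gives (LS2). Finally, (3.7) implies $A(0,P)\ge-\Lambda$ on $L^2$. For $t<1/\Lambda$, the operator $A(0,P)+1/t$ is thus injective and of index zero. ∎

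### 3.3. Exactness of the convex relaxation.

We set

$$t_0=\min\{r_0/2,\ 1/(2\Lambda)\}. \tag{3.8}$$

**PROPOSITION 3.4.** *Let $0<t<t_0$. For every small $\delta>0$ there is $\delta_1>0$ with the following property. If $\Omega_k=\Omega_{\psi_k}$ with $\|\psi_k\|_{C^2}\le\delta_1$, then* (3.3) *has a unique solution, which is a shape $\Omega_\psi$ with $\|\psi\|_X\le\delta$. Moreover, there is $P\in N_K(M(\psi))$ with $\operatorname{dist}(P,\mathcal P)\le1$ such that*

$$w_P=1+d_k/t\qquad\text{on }S_\psi. \tag{3.9}$$

*Proof.* As $\psi_k\to0$ in $C^2$, we have $d_k\to d_*$ uniformly on $D$ and in $C^2(\overline T)$. We may therefore assume that $|d_k-d_*|\le r_0/2$ on $D$ and $\nabla d_k\cdot\nabla d_*\ge\frac12$ on $T$.

*Step 1: equation (3.9) implies global minimality.* Consider finitely many weights $m_i>0$ and loads $g_i\in\mathcal G$ such that $P=\sum_im_ig_i\otimes g_i$ is within distance $1$ of $\mathcal P$. Put

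$$\mathcal L_k(\rho)=\int_D\rho\,(1+d_k/t)\,dx+\sum_im_i\big(\mathcal C(\rho,g_i)-\tau\big).$$

Suppose that a small $\psi\in X$ satisfies (3.9). Using the extended states, define $b=1+d_k/t-w_P$ on $D$. Its sign is determined in three regions.

- In $T$, the derivative of $b$ along the normal lines of $\Sigma$ is at least $1/(2t)-\Lambda>0$, and $b=0$ on $S_\psi$.
- In $\Omega_*\setminus T$, we have $w_P\ge0$, so $b\le1-r_0/(2t)<0$.
- In $D\setminus(\Omega_*\cup T)$, we have $w_P=0$, so $b>0$.

Thus $b<0$ in $\Omega_\psi$ and $b>0$ outside its closure. Testing (3.1) with the extended states of $\Omega_\psi$ gives, for every density $\rho$,

$$\mathcal L_k(\rho)-\mathcal L_k(1_{\Omega_\psi})\ge\int_D(\rho-1_{\Omega_\psi})\,b\,dx=\int_D|\rho-1_{\Omega_\psi}|\,|b|\,dx.$$

So $1_{\Omega_\psi}$ is the unique minimizer of $\mathcal L_k$. Taking $\psi_k=\psi=0$ and a multiplier (3.4) shows in particular that $\Omega_*$ solves (3.3) when $d_k=d_*$.

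*Step 2: the multipliers of (3.3) are close to $\mathcal P$.* Problem (3.3) has a solution by weak-$*$ compactness. Let $v_k$ be its value. By (N1), a slight thickening of $\Omega_*$ is strictly feasible, and hence so is $\rho\equiv1$.

We apply convex duality on the set of densities bounded away from zero [9]. It provides a finite nonnegative measure $\mathsf m$ on $\mathcal G$ such that

$$v_k\le\int_D\rho\,(1+d_k/t)\,dx+\int_{\mathcal G}\big(\mathcal C(\rho,g)-\tau\big)\,d\mathsf m(g)$$

for these densities. Only the mass and the second moments of $\mathsf m$ matter. By Carathéodory's theorem we may take $\mathsf m=\sum_im_i\delta_{g_i}$, with at most $n(n+1)/2+1$ atoms. Applying the inequality to $\rho+\epsilon(1-\rho)$ and using monotonicity, we obtain

$$v_k\le\mathcal L_k(\rho)\qquad\text{for every density }\rho. \tag{3.10}$$

The choice $\rho\equiv1$ bounds $\sum_im_i$ independently of $\psi_k$.

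Let $\psi_k\to0$ in $C^2$ along any sequence. After extraction, the weights and the loads converge. By Step 1, $v_k\to\int_{\Omega_*}(1+d_*/t)$. For the limiting weights and loads, and for all small $\psi$, inequality (3.10) gives

$$\int_{\Omega_*}(1+d_*/t)\le\int_{\Omega_\psi}(1+d_*/t)+\sum_im_i\big(\mathcal C(\Omega_\psi,g_i)-\tau\big).$$

At $\psi=0$ this shows that the loads with positive weight are active, so equality holds there. Differentiating at $\psi=0$ then gives $w_P=1$ on $\Sigma$. The limit therefore belongs to $\mathcal P$. Consequently, the matrix $P$ associated with (3.10) is as close to $\mathcal P$ as we wish when $\delta_1$ is small.

*Step 3: solution of (3.9) for this $P$.* Since $d_*\circ\Phi_\psi=\psi$ on $\Sigma$, equation (3.9) is equivalent to

$$\psi/t+1-\widehat w(\psi,P)=t^{-1}(d_*-d_k)\circ\Phi_\psi\qquad\text{on }\Sigma. \tag{3.11}$$

For $P\in\mathcal P$, the left-hand side vanishes at $\psi=0$, and its derivative there is the isomorphism $A(0,P)+1/t$. We apply the implicit function theorem, uniformly on the compact set $\mathcal P$. If $\operatorname{dist}(P,\mathcal P)$ and $\|y\|_Z$ are small enough, the left-hand side takes the value $y$ at a point $\mathcal S_P(y)$. This point depends continuously on $y$ and satisfies $\|\mathcal S_P(y)\|_X\le\delta$.

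On the ball $\|\psi\|_X\le\delta$, the right-hand side of (3.11) is continuous in $\psi$. It is uniformly small in $C^2(\Sigma)$ when $\delta_1$ is small, and $C^2(\Sigma)$ embeds compactly in $Z$. Schauder's fixed point theorem therefore gives a solution $\psi$ of (3.11) in this ball.

*Step 4: conclusion.* Let $\rho$ be any solution of (3.3). Feasibility gives $\mathcal L_k(\rho)\le v_k$. By (3.10), equality holds and $\rho$ minimizes $\mathcal L_k$. Step 1 then gives $\rho=1_{\Omega_\psi}$. The equality also shows that each $g_i$ is active for $\Omega_\psi$, so $P\in N_K(M(\psi))$. ∎

### 3.4. Proof of Theorem 3.2.

Assertion (i) is contained in Proposition 3.4.

We next show that $\Omega_*$ is stationary in cases (ii) and (iii), whatever the value of $t$. In case (iii) this is the multiplier rule for semi-infinite programs [9], which applies by (N1). In case (ii), the volumes decrease to $\operatorname{Vol}(\Omega_*)$. Comparing $\Omega_{k+1}$ with a feasible $\Omega_\psi$ in (3.2) and passing to the limit along the subsequence, we get

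$$\operatorname{Vol}(\Omega_*)\le\operatorname{Vol}(\Omega_\psi)+\frac1t\int_{\Omega_\psi\triangle\Omega_*}|d_*|\,dx.$$

The last integral has zero derivative at $\psi=0$, so the same multiplier rule applies.

Fix $t<t_0$. Choose $\delta$ so small that Theorem 2.2 applies whenever $\|\psi\|_X\le\delta$, $z=M(\psi)$, and $P\in N_K(z)$ is within distance $1$ of $\mathcal P$. In case (iii), we also require that $\Omega_*$ minimize the volume among feasible shapes in this ball, strictly if the minimum is strict. Let $\delta_1$ be given by Proposition 3.4. In case (ii), we discard finitely many terms. In both cases $\Omega_0=\Omega_{\psi_0}$, with $\|\psi_0\|_{C^2}$ as small as we wish.

Suppose that $\Omega_k=\Omega_{\psi_k}$ with $\|\psi_k\|_{C^2}\le\delta_1$ for all $k<N$. By Proposition 3.4, $\Omega_{k+1}=\Omega_{\psi_{k+1}}$ with $\|\psi_{k+1}\|_X\le\delta$ for these $k$. Put

$$e_k=\operatorname{Vol}(\Omega_k)-\operatorname{Vol}(\Omega_*),\qquad s_k=\|\psi_{k+1}-\psi_k\|_{L^2(\Sigma)}.$$

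We have $e_k\ge0$ for $k\le N$. This follows from the monotonicity of the volumes, together with local minimality in case (iii).

Along the normal lines of $\Sigma$,

$$\tfrac12|s-\psi_k(x)|\le|d_k(x+s\nu(x))|\le|s-\psi_k(x)|. \tag{3.12}$$

Since $\Omega_k$ is a competitor in (3.2), the first inequality gives $e_k-e_{k+1}\ge cs_k^2$. The second one, combined with (3.9), gives $\|E(\psi_{k+1},P_k)\|_H\le Cs_k$, where $P_k$ is the multiplier of the step. Theorem 2.2 then yields $e_{k+1}^{1-\vartheta}\le Cs_k$. By Lemma 2.3,

$$\|\psi_N\|_{L^2}\le\|\psi_0\|_{L^2}+C'e_0^\vartheta,$$

with $C'$ independent of $N$. For some $\kappa\in(0,1)$, we have the interpolation inequality

$$\|\psi\|_{C^2}\le C\|\psi\|_X^{1-\kappa}\|\psi\|_{L^2}^{\kappa}. \tag{3.13}$$

It shows that $\|\psi_N\|_{C^2}\le\delta_1$, provided that $\psi_0$ is small enough. The smallness required does not depend on $N$, so by induction the estimates hold for all $k$.

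By Lemma 2.3, $\psi_k$ converges in $L^2$ at an algebraic rate to some $\psi_\infty$ with $\|\psi_\infty\|_X\le\delta$, and $e_k\to0$. By (3.13), the convergence holds in $C^2$ at an algebraic rate. The limit is feasible. Passing to the limit in (3.9), along a subsequence on which $P_k$ converges, shows that it is stationary. Finally, $\psi_\infty=0$ in case (ii), and also in case (iii) when the minimum is strict. ∎

*Remark.* The threshold (3.8) involves only the width of a tubular neighborhood, bounds on the states near $\Sigma$, and the size of the multipliers. It does not involve the spectrum of the Hessian or the exponent $\vartheta$. The neighborhoods in Theorem 3.2 do depend on $t$.

## 4. A globally convergent approach with regularization.

We now allow any polynomial $j$ of degree at most $p$, where $p\ge2$. The free boundary may meet the supports and the loaded region.

### 4.1. The setting and the algorithm.

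Let $\Omega_{\rm ref}$ be a bounded Lipschitz domain, clamped on $\Gamma_{\rm D}$ and loaded by tractions in $L^p(\Gamma_{\rm N})^d$. Let $B$ be an open ball containing its closure. Define

$$H=\{\theta\in H_0^4(B)^d:\ \theta=0\text{ on }\Gamma_{\rm D}\cup\Gamma_{\rm N}\},\qquad U=\{\theta\in H:\ \det(\mathbb I+\nabla\theta)>0\text{ on }\overline B\}.$$

The space $H$ embeds in $C^2(\overline B)^d$. For $\theta\in U$, the map $\mathrm{id}+\theta$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. We set $\Omega_\theta=(\mathrm{id}+\theta)(\Omega_{\rm ref})$ and $M(\theta)=M(\Omega_\theta)$. We make one regularity assumption.

**(R$_p$)** For every $\theta\in U$, the elasticity operator is an isomorphism from $W^{1,p}_{\Gamma_{\rm D}}(\Omega_\theta)^d$ onto the dual of $W^{1,p'}_{\Gamma_{\rm D}}(\Omega_\theta)^d$.

For $p=2$ this follows from Korn's inequality, so it is no restriction for the compliance. It holds for every finite $p$ when $\partial\Omega_{\rm ref}$ is smooth and $\Gamma_{\rm D}$ is a union of its components. Some such hypothesis is needed for $p=6$, since the functional may otherwise be infinite.

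Given $\varepsilon,\beta>0$, we minimize $f=J+\varphi\circ M$, where

$$J(\theta)=\operatorname{Vol}(\Omega_\theta)+\frac\varepsilon2\|\theta\|_H^2+\varepsilon\int_B\det(\mathbb I+\nabla\theta)^{-d}\,dx,\qquad\varphi(z)=\beta\Big(\max_{g\in\mathcal G}z\cdot q(g)-\tau\Big)_+.$$

The function $\varphi$ is convex, Lipschitz and semialgebraic. We use the proximal-linear iteration (see [23] for the finite-dimensional method):

$$\theta_{k+1}=\theta_k+\xi_k,\qquad\xi_k=\operatorname*{argmin}_{\xi\in H}\Big\{dJ(\theta_k)\xi+\varphi\big(M(\theta_k)+dM(\theta_k)\xi\big)+\frac{\|\xi\|_H^2}{2t_k}\Big\}. \tag{4.1}$$

The step $t_k$ is the largest of $1,\frac12,\frac14,\dots$ for which $\theta_{k+1}\in U$ and

$$f(\theta_{k+1})\le f(\theta_k)-\frac{\|\xi_k\|_H^2}{4t_k}. \tag{4.2}$$

The minimizer in (4.1) lies in the span of the gradients of $J$ and of the $m$ components of $M$. Each step is therefore a convex problem in at most $m+1$ variables, and it takes all loads into account.

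### 4.2. Convergence from every initial deformation.

**THEOREM 4.1.** *Assume* (R$_p$), *and let $\varepsilon,\beta>0$. For every $\theta_0\in U$, the iteration* (4.1) *is well defined and $\sum_k\|\xi_k\|_H<\infty$. The sequence $\theta_k$ converges in $H$ to a critical point of $f$ in $U$, at the rate $O(k^{-\gamma})$ for some $\gamma>0$.*

*Suppose in addition that $\theta_0$ is feasible. Suppose also that, at every feasible $\theta$ with $J(\theta)\le J(\theta_0)$, some $\xi\in H$ satisfies $q(g)\cdot dM(\theta)\xi<0$ for all active loads $g$. Then, for $\beta$ large enough, the limit is feasible and satisfies the Karush–Kuhn–Tucker conditions for minimizing $J$ under the constraint* (1.3).

*Proof. Step 1: analyticity and compactness.* After transport to $\Omega_{\rm ref}$, the coefficients of the elasticity operator are rational in $\nabla\theta$, and the load is unchanged. By (R$_p$), the transported state in $W^{1,p}$ is analytic in $\theta$ for the $C^1$ norm. The same is then true of $M$ and of $J-\frac\varepsilon2\|\cdot\|_H^2$.

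The embedding $H\subset C^1$ is compact. Hence $E(\theta,P)=\varepsilon\theta+E_1(\theta,P)$, where $\partial_\theta E_1$ is a compact operator. Conditions (LS1) and (LS2) thus hold at every point, with $X=Z=V=H$.

Let $\mathcal K=\{\theta\in U:J(\theta)\le f(\theta_0)\}$. On $\mathcal K$, the determinants are uniformly Lipschitz and the integrals of their powers $-d$ are bounded. Since $\int_0^1(s+r)^{-d}r^{d-1}dr\to\infty$ as $s\to0$, the determinants have a common positive lower bound, as in [21]. So $\mathcal K$ is weakly compact in $H$ and compact in $C^1$. Consequently, $J$ and $M$ have bounded first and second derivatives on a fixed-radius neighborhood of $\mathcal K$ in $H$. Moreover, $E_1(\theta,P)$ stays in a compact subset of $H$ for $\theta\in\mathcal K$ and bounded $P$.

*Step 2: the iterates.* Put $z_k=M(\theta_k)+dM(\theta_k)\xi_k$. The optimality condition in (4.1) is

$$\xi_k=-t_kE(\theta_k,P_k),\qquad P_k\in\partial\varphi(z_k). \tag{4.3}$$

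The vectors $P_k$ are bounded because $\varphi$ is Lipschitz. If $\theta_k\in\mathcal K$, a trial step $t$ therefore gives $\|\xi\|_H\le Ct$. For small $t$, comparison with $\xi=0$ and Taylor's formula give

$$f(\theta_k+\xi)\le f(\theta_k)-\frac{\|\xi\|_H^2}{2t}+C\|\xi\|_H^2.$$

Thus (4.2) is met with $t_k$ bounded below, all iterates lie in $\mathcal K$, and $\xi_k\to0$. By (4.3),

$$\varepsilon\theta_k=-\xi_k/t_k-E_1(\theta_k,P_k),$$

so the sequence has a cluster point $\theta_*$ in $H$. Passing to the limit in (4.3) shows that $\theta_*$ is critical. Also, $e_k=f(\theta_k)-f(\theta_*)$ decreases to $0$.

*Step 3: convergence.* Put $s_k=\|\xi_k\|_H$. Then

$$|M(\theta_{k+1})-z_k|\le Cs_k^2,\qquad\|E(\theta_{k+1},P_k)\|_H\le Cs_k.$$

If $\theta_k$ is close to $\theta_*$ and $s_k$ is small, we can apply Theorem 2.2 at $(\theta_{k+1},P_k,z_k)$. The quantity inside the absolute value in (2.1) equals $e_{k+1}+O(s_k^2)$. Hence $e_{k+1}^{1-\vartheta}\le Cs_k$, while $e_k-e_{k+1}\ge s_k^2/4$ by (4.2).

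Start from an index $k_0$ at which $\theta_{k_0}$ is sufficiently close to $\theta_*$. As long as the iterates stay near $\theta_*$, Lemma 2.3 gives

$$\sum_{k\ge k_0}s_k\le C'e_{k_0}^\vartheta. \tag{4.4}$$

This bound prevents them from leaving. It therefore holds for the infinite sum, and Lemma 2.3 gives the convergence and the rate.

*Step 4: feasibility.* Suppose that $\theta_0$ is feasible, so that $\mathcal K$ does not depend on $\beta$. Assume that the limits $\theta^\beta$ are infeasible along a sequence $\beta\to\infty$. They violate the constraint by at most $J(\theta_0)/\beta$. Criticality gives

$$\beta^{-1}dJ(\theta^\beta)+Q^\beta\cdot dM(\theta^\beta)=0,$$

where $Q^\beta$ is a convex combination of vectors $q(g)$ associated with worst loads. Extracting a limit in $C^1$, we find a feasible $\theta\in\mathcal K$ and a convex combination $Q$ of vectors $q(g)$, with $g$ active, such that $Q\cdot dM(\theta)=0$. This contradicts the qualification assumption.

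At a feasible point, $\partial\varphi(M(\theta))\subset N_K(M(\theta))$. So criticality gives the Karush–Kuhn–Tucker conditions. ∎

The same inequality quantifies the multiscenario method. In [10, Theorem 2.7], its optimal shapes are shown to converge along subsequences in the Hausdorff sense. For the regularized and penalized problem, we obtain a rate in a strong norm.

**COROLLARY 4.2.** *Assume* (R$_p$). *There are $C$ and $\vartheta>0$ with the following property. Let $\mathcal G'\subset\mathcal G$ be compact, with $d_{\rm H}(\mathcal G',\mathcal G)$ small. Let $\theta'$ minimize the functional $f'$ obtained by replacing $\mathcal G$ with $\mathcal G'$. Then*

$$\operatorname{dist}_H(\theta',\operatorname{argmin}f)\le C\,d_{\rm H}(\mathcal G',\mathcal G)^\vartheta.$$

*Proof.* On a sublevel set of $J$, every term of $f$ except the squared norm is weakly continuous. Hence minimizing sequences of $f$ have strongly convergent subsequences, and $\operatorname{argmin}f$ is nonempty and compact.

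We have $J(\theta')\le f'(\theta')\le\min f$. On this sublevel set, $0\le f-f'\le C\,d_{\rm H}(\mathcal G',\mathcal G)$. Therefore

$$f(\theta')-\min f\le C\,d_{\rm H}(\mathcal G',\mathcal G),$$

and $\theta'$ is close to $\operatorname{argmin}f$. Cover this set by finitely many of the neighborhoods used in Step 3, and run (4.1) from $\theta'$. The iteration converges to a point where $f=\min f$, and (4.4) bounds the distance traveled. ∎

## 5. Comparison with the use of a single worst load.

### 5.1. An obstruction to convergence.

We return to the setting of section 3. Let $H=H_0^4(T)^d$. At a shape $\Omega$ near $\Omega_*$, choose a worst load $g$ and put $\varrho=\mathcal C(\Omega,g)-\tau$. Define the gradients $a,b\in H$ by

$$(b,\xi)_H=\int_S\xi\cdot n,\qquad(a,\xi)_H=-\int_SW_g\,\xi\cdot n.$$

For this single constraint, the null space direction of [20], with gains $\alpha_J,\alpha_C>0$, is

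$$\xi=-\alpha_J\Big(b+\frac{(-(a,b)_H)_+}{\|a\|_H^2}\,a\Big)-\alpha_C\,\varrho\,\frac{a}{\|a\|_H^2}. \tag{5.1}$$

The terms containing $a$ are dropped when the constraint is treated as inactive. The next shape is $(\mathrm{id}+t\xi)(\Omega)$. This models the subdifferential approach of [10], without discretization or adaptive tuning of the gains.

**PROPOSITION 5.1.** *Let $\Omega_*$ be a smooth stationary shape such that $W_g$ is nonconstant on $\Sigma$ for every active load $g$. Fix $\alpha_J$ and $\alpha_C$. There are a $C^2$ neighborhood $\mathcal U$ of $\Omega_*$ and $t_1>0$ such that no sequence generated by* (5.1), *with steps $0<t_k\le t_1$ and $\sum_kt_k=\infty$, remains in $\mathcal U$ from some index on.*

*Proof.* At $\Omega_*$, the vectors $a$ and $b$ are linearly independent for each active load. The worst loads of nearby shapes are close to this compact set of loads. Thus, near $\Omega_*$, the norms of $a$ and $b$ are bounded above and below, and

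$$\|b\|_H^2-\frac{(a,b)_H^2}{\|a\|_H^2}\ge c>0.$$

Whether or not the terms containing $a$ are present,

$$(b,\xi)_H\le-\alpha_Jc+\alpha_C|\varrho|\,\frac{\|b\|_H}{\|a\|_H}.$$

Since $\varrho\to0$ as $\Omega\to\Omega_*$, the right-hand side is at most $-\alpha_Jc/2$ on a neighborhood $\mathcal U$. The fields $\xi$ are bounded in $C^1$, so a step changes the volume by $t(b,\xi)_H+O(t^2)$. For $t_1$ small, every step from $\mathcal U$ lowers the volume by at least $\alpha_Jc\,t_k/4$. This cannot go on indefinitely. ∎

The hypothesis says that several loads are needed to make $\Omega_*$ stationary. The neighborhood $\mathcal U$ is independent of the steps, so decreasing them does not remove the obstruction.

### 5.2. A disc under a load of unknown orientation.

Use polar coordinates $(r,\phi)$ in the plane, and take

$$D=\{1<r<4\},\qquad\Gamma_{\rm D}=\{r=1\},\qquad\Omega_*=\{1<r<3\}.$$

For an angle $\omega$ and a small $\delta>0$, consider the biharmonic Airy function

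$$\frac{r^2}2-9\log r+\delta\Big(r-\frac9r\Big)^2\cos2(\phi-\omega).$$

It is the sum of the classical Lamé and Kirsch solutions. It has a single-valued displacement $v_\omega=v_0+\delta(v_1\cos2\omega+v_2\sin2\omega)$, where $v_0$ is radial and $v_1,v_2$ have angular frequency two. The circle $r=3$ is traction-free and carries the hoop stress

$$2+8\delta\cos2(\phi-\omega). \tag{5.2}$$

Multiply $v_\omega$ by a smooth radial cutoff that vanishes near $r=1$ and equals $1$ for $r\ge2$. Call the result $u_\omega$, and define the body force $g_\omega=-\operatorname{div}\sigma(u_\omega)$. Then $u_\omega$ is the state of $\Omega_*$ under $g_\omega$.

Let $\mathcal G$ be the convex hull of the $g_\omega$, which is a disc. Let $\tau=\mathcal C(\Omega_*,g_\omega)$, which does not depend on $\omega$ by rotational invariance. By strict convexity in the load, the active loads are exactly the $g_\omega$.

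Let $\overline w(r)$ be the average over $\omega$ of $\sigma(u_\omega):e(u_\omega)$. In $C^1([2,4])$ it equals $c_1+c_2r^{-4}+O(\delta^2)$, with $c_1,c_2>0$. So it is strictly decreasing on $[2,4]$ for small $\delta$.

Let $\rho$ be a feasible density equal to $1$ for $r<2$. Testing (3.1) with $u_\omega$ and averaging gives $\int_D(\rho-1_{\Omega_*})\overline w\ge0$. Hence

$$\overline w(3)\int_D(\rho-1_{\Omega_*})\,dx\ \ge\ \int_D|\rho-1_{\Omega_*}|\,|\overline w-\overline w(3)|\,dx.$$

Thus $\Omega_*$ is the unique optimal shape among all measurable sets containing $\{1<r<2\}$.

By (5.2), each $W_{g_\omega}$ is positive and nonconstant on the free boundary. Both Theorem 3.2 and Proposition 5.1 apply. With a small step, the proximal algorithm converges to $\Omega_*$ from every nearby feasible shape. The iteration (5.1), with small nonsummable steps, never converges to it.

## 6. Conclusions and perspectives.

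Multiple worst loads do not prevent the convergence of a shape optimization algorithm that treats them together. Their effect is confined to a finite-dimensional semialgebraic set, and ellipticity reduces the shape variable to finite dimension as well. For the compliance, the elastic response of the free boundary supplies this ellipticity. Near a smooth nondegenerate stationary shape, the proximal term alone then makes each small step well posed.

Three limitations remain. The limits we obtain are stationary and need not be global minimizers. Theorem 3.2 does not cover junctions between the free boundary and the supports. It also does not exclude sequences that develop microstructure or singularities, and our global theorem avoids these only through regularization.

We also used in an essential way that the functional is a polynomial in the uncertain parameter. Whether a similar inequality holds for uncertain material coefficients is left open.
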